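# Layout Overlap: When Reshaped Muon Collapses to a Gradient-Span Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon can be run after any Frobenius-isometric rearrangement $T$ of a weight matrix, and balanced reshapes have been observed to train as well as the native layout. We show that one fourth-order statistic, the overlap $\omega(T)$ of the two row–column structures, determines when the layout is lost. In the proportional high-dimensional limit, $\omega(T)\to0$ if and only if every fixed-length training run in a broad class, including deep tanh networks, has the same observables as under a Haar-random rotation of all entries. Under such a rotation, the optimizer moves only in the span of its gradients and of independent noise. The map $T$ may be deterministic and is reused at every step. On noisy least squares, exact Muon with vanishing overlap obeys the conjugate-gradient lower bound, although its nuclear support has maximal order. A row-major reshape from rows of length $n$ to rows of length $q$ has $\omega\asymp1/H$, where $H=(n+q)/\gcd(n,q)-1$. It retains a condition-number-free rate if and only if $H$ stays bounded.

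## 1 Introduction

Muon replaces a momentum matrix by its polar factor (Jordan et al., 2024). Chang et al. (2026) pointed out that this step depends on how the entries are arranged, and introduced Muse, which takes the polar factor after a fixed isometry $T$. In their language-model experiments, nearest-square reshapes match native Muon, while reshapes with fewer rows drift toward normalized SGD with momentum (nSGDM; Cutkosky and Mehta, 2020). They explain this through the shape of the represented matrix: a large short side supports a large nuclear norm.

Shape cannot distinguish the native layout from a random shuffle of its entries. Their motivating question, whether Muon needs the native rows and columns, therefore remains open. We address it in the following form: **which representations forget the layout of a layer, and what is left of Muon when they do?**

The difficulty is that $T$ never changes. Backpropagation multiplies matrices in the native layout, the optimizer multiplies them in the represented layout, and each operation feeds the other. A deterministic $T$ supplies no randomness with which to decouple them. We bound every interaction between the two multiplications by the square root of a single overlap. The main tool is Tutte's theorem on non-separating cycles.

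We make three contributions.

*(i)* **A necessary and sufficient criterion.** Vanishing overlap is equivalent to agreement of whole training runs with those under a Haar-random representation. One fourth moment of one gradient already detects it (Theorems 3.1 and 3.3).

*(ii)* **Collapse to a gradient-span method.** With vanishing overlap, no fixed schedule of learning rates, momenta and weight decay improves on the best-tuned noiseless vector endpoint on least squares (Theorem 3.4).

*(iii)* **An arithmetic dichotomy.** Among row-major reshapes, a greatest common divisor decides whether Muon's independence of the condition number survives (Theorem 3.7). All nearest-square reshapes tested by Chang et al. have $H\le6$. Adding one row to one of their layers raises $H$ from $2$ to $3072$.

## 2 An Overlap Axis for Muon

### 2.1 Represented Updates and Their Overlap

We write $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_{S_4}$ for the Frobenius, spectral, nuclear and Schatten-4 norms. A *representation* is a linear Frobenius isometry $T:\mathbb R^{m\times n}\to\mathbb R^{p\times q}$ with $pq=mn=d$ and $p\le q$. Its polar direction is $D_T(M)=T^{-1}\operatorname{Orth}(T(M))$. With weight decay and the usual scaling, Muse is
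$$
M_t=\mu_tM_{t-1}+(1-\mu_t)\widehat G_t,\qquad
W_{t+1}=(1-w_t)W_t-\eta_t\sqrt q\,D_T(M_t),\tag{1}
$$
where $M_0=0$ and $\mu_t\in[0,1)$.

All matrix sides lie in $[N/c_0,c_0N]$ for a fixed $c_0$, except in the vector endpoint $p=1$ used for comparison. Constants $c,C$ may depend on $c_0$ and on the computation being analyzed, but never on $N$ or $T$. The letter $O$ denotes a Haar-distributed representation with the same shape as $T$, independent of everything else.

Write $T(X)_{ab}=\sum_{ij}T_{ab,ij}X_{ij}$, and regroup the coefficients into two matrices,
$$
T^{(1)}_{(a,i),(b,j)}=T^{(2)}_{(a,j),(b,i)}=T_{ab,ij}.
$$
The **overlap** of $T$ is
$$
\omega(T)=d^{-2}\Big(\|T^{(1)}\|_{S_4}^4+\|T^{(2)}\|_{S_4}^4\Big).
$$
For a permutation of entries, the first term is the fraction of rectangles $(i,j),(i,j'),(i',j'),(i',j)$ that remain rectangles. The second counts those that do so with rows and columns exchanged.

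We call a sequence of representations **scrambling** if $\omega(T)\to0$. The native layout has $\omega=1+1/d$. Haar representations and uniformly random permutations have $\mathbb E\,\omega=O(N^{-2})$ (Lemma B.1).

### 2.2 Training Runs as Matrix Programs

Fix finitely many *modes*. These are index sets, such as the neurons of a layer or the samples of a batch. The *type* of a matrix is the pair of distinct modes indexing its rows and columns, and a matrix may be transposed freely. Some types are *weight types*, each with its own representation $T$.

A **program** starts from finitely many independent matrices with i.i.d. $\mathcal N(0,1)$ entries. It applies a fixed finite list of operations of the following forms.

1. A linear combination of matrices of one type, with bounded deterministic coefficients.
2. A product $N^{-(k-1)/2}X_1\cdots X_k$ whose adjacent modes match and whose outer modes differ.
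3. An entrywise map $\varphi(X_1,\dots,X_k)$ on a type that is not a weight type.
4. A singular-value map $\sqrt N\,\psi(X/\sqrt N)$, or a rescaling $N\psi(\|X\|_F/N)X/\|X\|_F$.
5. On a weight type, one of the represented operations
$$
\sqrt N\,T^{-1}\psi\big(T(X)/\sqrt N\big),\qquad
N^{-(k-1)/2}\,T^{-1}\big(T(X_1)T(X_2)^\top\cdots T(X_k)\big)\quad(k\text{ odd}).
$$

The functions $\varphi:\mathbb R^k\to\mathbb R$ and $\psi:\mathbb R\to\mathbb R$ are odd, and their Lipschitz constants on cubes of radius $R$ grow at most polynomially in $R$. A program is *polynomial* if all these functions are polynomials. An **observable** is a quantity $F=N^{-2}\langle X,Y\rangle_F$, where $X,Y$ are program variables of the same type.

**Remark 2.1.** Consider a teacher–student network of any fixed depth with Gaussian data, Gaussian initial and teacher weights, squared loss, and activation $\phi=\tanh$. Its forward pass uses operations 2 and 3. So does backpropagation, since $(z,u)\mapsto\phi'(z)u$ is odd. Operation 5 covers Newton–Schulz polynomials, smoothed polar maps, and polynomial versions of Shampoo. Any fixed number of training steps, on fresh or reused batches, is therefore a program. The training loss, test loss and gradient norms are observables. Correlated inputs are obtained through operations 2 and 4.

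## 3 Collapse and Survival of Represented Polar Updates

### 3.1 Small Overlap Reproduces a Random Rotation

We write $F(T)$ for an observable computed with the given representations, and $F(O)$ for the same observable with independent Haar representations. Let $\omega$ be the largest overlap among the weight types.

**Theorem 3.1.** *For every program and observable $F$ there is a function $\rho$, with $\rho(w)\to0$ as $w\to0$, such that for all $N$ and all representations*
$$
\mathbb E\,\big|F(T)-\mathbb EF(O)\big|\le\rho(\omega).
$$
*For polynomial programs one may take $\rho(w)=C\sqrt w$.*

See Appendices C and D for the proof. The Haar run has a simple exact structure, whatever the objective and the backend.

**Proposition 3.2.** *Let $d>2K$ and $D_t=O^{-1}\Psi_t(O\widehat G_1,\dots,O\widehat G_t)$ for measurable maps $\Psi_t$. Suppose that $\widehat G_t$ is determined by $D_1,\dots,D_{t-1}$ and by randomness $\xi$ independent of $O$. On an enlarged probability space there are independent standard Gaussian matrices $Z_1,\dots,Z_K$, independent of $\xi$, such that almost surely*
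$$
D_t\in\operatorname{span}\{\widehat G_1,\dots,\widehat G_t,Z_1,\dots,Z_t\},\qquad t\le K.
$$

The coefficients of this linear combination are scalars. Thus a scrambled run is asymptotically indistinguishable from a run with no matrix preconditioning at all, only reweighted gradients and injected noise.

The overlap condition is also necessary. Let $W_\star\in\mathbb R^{m\times n}$ and $A\in\mathbb R^{n\times n}$ be standard Gaussian, and take $N=n$. Up to sign, $G=W_\star AA^\top/n$ is the first gradient of least squares with data $A$. The quantity $F_4=n^{-3}\|T(G)\|_{S_4}^4$ is an observable.

**Theorem 3.3.** *Uniformly in $T$, as $n\to\infty$,*
$$
\mathbb EF_4(T)-\mathbb EF_4(O)=(10+o(1))\,\frac{m^2}{n^2}\,\omega(T)+O(n^{-1}).\tag{2}
$$
*Hence, for a sequence of representations of one weight type, the following are equivalent:*

- *(a) $\omega(T)\to0$.*
- *(b) $\mathbb E|F(T)-\mathbb EF(O)|\to0$ for every observable of every program.*
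- *(c) $\mathbb EF_4(T)-\mathbb EF_4(O)\to0$.*

**Remark 3.1.** Condition (c) says that one represented gradient has the Marchenko–Pastur fourth moment. That single coincidence forces the whole training run to forget the layout. Proposition 3.2 and Theorem 3.3 are proved in Appendices E and F.

### 3.2 The Krylov Barrier for Exact Polar Steps

We next use the exact polar map on a linear teacher–student problem with anisotropic inputs:
$$
f(W)=\frac1{2d}\operatorname{tr}\big((W-W_\star)\Sigma(W-W_\star)^\top\big),\qquad
\widehat G_t=(W_t-W_\star)\Sigma+\sigma\,\Xi_t,\qquad W_1=0 .
$$

**Assumption 3.1.** The matrices $W_\star,\Xi_1,\Xi_2,\dots$ are independent standard Gaussians, and $\sigma>0$. The covariance is $\Sigma=V\Lambda V^\top$, where $V$ is an independent Haar orthogonal matrix. The deterministic diagonal matrix $\Lambda\succeq0$ has trace $n$ and norm bounded uniformly in $n$. Its empirical spectral law converges to a law $\nu$ with infinite support.

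The initial expected loss is $1/2$. The limiting loss of $K$ noiseless conjugate-gradient steps is
$$
\mathcal E_K(\nu)=\min_{\deg P\le K,\ P(0)=1}\ \frac12\int\lambda P(\lambda)^2\,d\nu(\lambda).
$$

**Theorem 3.4.** *Suppose Assumption 3.1 holds and $T$ is scrambling. For every fixed $K$ and every fixed schedule $(\eta_t,\mu_t,w_t)_{t\le K}$, iteration (1) satisfies*
$$
\liminf_{n\to\infty}\mathbb Ef(W_{K+1})\ge\mathcal E_K(\nu).
$$
*For $\sigma=0$, the vector endpoint with $\mu_t=w_t=0$ and suitable learning rates attains $\mathcal E_K(\nu)$ in the limit.*

For $\kappa\ge e$, let $\nu_\kappa$ have density $1/(\lambda^2\log\kappa)$ on $[\lambda_0,\kappa\lambda_0]$, where $\lambda_0=(1-1/\kappa)/\log\kappa$. This is a Zipf spectrum with mean one and condition number $\kappa$.

**Corollary 3.5.** *We have*
$$
2\mathcal E_K(\nu_\kappa)\ge1-\frac{\log\big(64eK^2\sqrt{\log\kappa}\big)}{\log\kappa}.
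$$
*Scrambled Muon therefore needs $K\ge\kappa^{(1-\epsilon)/2}/\big(14(\log\kappa)^{1/4}\big)$ steps to reduce the limiting loss to an $\epsilon$ fraction of its initial value.*

See Appendix G for both proofs.

**Remark 3.2.** Nuclear support ranks the representations in the wrong order on this problem. Let $G=W_\star\Sigma$. Since $O(G)$ is uniform on a sphere, Theorem 3.1 and the approximation in Appendix G give $\|T(G)\|_*\asymp\sqrt n\,\|G\|_F$ for every scrambling $T$. This is the largest possible order, with constants independent of $\kappa$. In the native layout $\|G\|_*\le n\|W_\star\|_2$, so the ratio $\|G\|_*/(\sqrt n\,\|G\|_F)$ is asymptotically $O(\kappa^{-1/2}\log\kappa)$. Yet native Muon converges at a rate independent of $\kappa$, as we show next.

### 3.3 An Arithmetic Dichotomy for Row-Major Reshapes

The **height** of the row-major reshape from $m\times n$ to $p\times q$ is
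$$
H=\frac{n+q}{\gcd(n,q)}-1 .
$$

**Proposition 3.6.** *Every row-major reshape satisfies*
$$
\frac1H\le\omega(T)\le\frac2H+\frac{\lceil q/n\rceil\lceil n/q\rceil}{d},
\qquad
H^{-1/2}\|X\|_2\le\|T(X)\|_2\le H^{1/2}\|X\|_2 .
$$

**Theorem 3.7.** *Suppose Assumption 3.1 holds, and let $T$ be a row-major reshape of height $H$. With $\mu_t=0$, $w_t=2/(t+1)$ and $\eta_t=3w_t$, iteration (1) satisfies*
$$
\mathbb Ef(W_{K+1})\le6\sigma+\frac{72\,Hq}{m(K+1)}+o(1).\tag{3}
$$
*For a sequence of row-major reshapes, the following are equivalent:*

- *(a) The heights are bounded.*
- *(b) There are $K$ and $\sigma>0$ such that, for every spectrum allowed by Assumption 3.1, some fixed $K$-step schedule halves the loss: $\limsup_n\mathbb Ef(W_{K+1})\le1/4$.*

See Appendix H for both proofs.

**Remark 3.3.** Two representations of the same layer with the same shape can lie on opposite sides. Take a $(k+1)\times4k$ layer. Its nearest-square reshape is $2k\times(2k+2)$ and has $H\ge(3k-1)/2$, so Corollary 3.5 applies. Reshaping instead to $(2k+2)\times2k$ has $H=2$. Transposing the result gives the same shape $2k\times(2k+2)$, and (3) holds with $H=2$, since its proof uses only the norm bound of Proposition 3.6.

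## 4 Heights at Language-Model Scale

The table lists the nearest-square reshapes reported by Chang et al. (2026), with shapes read in row-major order. The last line is our modification of the line above it.

| Model | Native shape | Nearest-square shape | $H$ |
|---|---|---|---|
| 130M | $768\times768$ | $768\times768$ | 1 |
| 130M | $2304\times768$ | $1152\times1536$ | 2 |
| 130M | $2048\times768$ | $1024\times1536$ | 2 |
| 130M | $768\times2048$ | $1024\times1536$ | 6 |
| 600M | $1024\times1024$ | $1024\times1024$ | 1 |
| 600M | $3072\times1024$ | $1536\times2048$ | 2 |
| 600M | $4096\times1024$ | $2048\times2048$ | 2 |
| 600M | $1024\times4096$ | $2048\times2048$ | 2 |
| One row added | $1025\times4096$ | $2048\times2050$ | 3072 |

By Proposition 3.6, every tested nearest-square representation preserves the native spectral norm within a factor $\sqrt6$. These experiments therefore stay close to the native geometry. The last line would separate the effect of layout from that of shape while leaving the architecture almost unchanged. We have not run this experiment.

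## 5 Discussion

A large short side and a flat represented spectrum do not by themselves make polar updates better than gradient-span methods. In our models, that advantage requires the represented rows and columns to overlap with those on which the network acts. This is consistent with the dissipation theorem of Chang et al., which assumes that the curvature collapses to a multiple of the identity. For an isotropic error and isotropic curvature, all representations of one shape behave alike. Anisotropic curvature separates them.

## 6 Limitations

The results concern a fixed number of steps, Gaussian data, and comparable widths and batch sizes. The dependence of $\rho$ on the number of steps is not tracked. Theorem 3.1 requires odd activations, which excludes ReLU and softmax attention. It covers locally Lipschitz backends at the scale where singular values have order $\sqrt N$. The discontinuous exact polar map is treated only for least squares with positive noise.

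For general isometries, non-vanishing overlap rules out Haar behavior but is not shown to give a fast rate. The two-sided statement about rates is for row-major reshapes, and we do not claim that the dependence on $H$ in (3) is optimal.

# Appendix

## A Related Work

▶ **Muon and its representation.** Chang et al. (2026) remark, without proof, that freshly resampled mixing should average Muon toward normalized momentum. Our representations are fixed. Shumaylov et al. (2026) vary the singular values of the update within the native layout. Xie (2026) splits noise-dominated Muon into a linear response and a residual. Ma et al. (2026) and Tao et al. (2026) prove advantages of native Muon over gradient methods. Bound (3) is the standard Frank–Wolfe argument (Jaggi, 2013; Pethick et al., 2025). Polynomial lower bounds for span methods are classical (Nemirovski and Yudin, 1983), and Kunstner and Bach (2025) study the slowness of gradient descent on Zipf spectra. The new step in Theorem 3.4 is that this lower bound applies to a polar method.

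▶ **Rearranged random matrices.** Aubrun and Nechita (2012), Popa (2018) and Mingo et al. (2020) obtain limit laws and asymptotic freeness when the entries of a random matrix are permuted once. Theorem 3.1 allows repeated nonlinear passes between two layouts and arbitrary isometries. Wang et al. (2016) compare the spectral norms of tensor unfoldings, which covers reshapes where one row length divides the other.

▶ **Universality of iterative algorithms.** Dudeja et al. (2023) and Gorini et al. (2026) treat entrywise nonlinearities with delocalized semirandom or deterministic matrices. Lovig et al. (2025) allow spectral nonlinearities with a matrix of independent entries. Here the nonlinearities are spectral, and the $d\times d$ matrix $T$ may be a deterministic permutation. Our programs are modeled on tensor programs (Yang, 2019). Proposition 3.2 uses the Haar conditioning method of Rangan et al. (2019).

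▶ **Overlaps and diagrams.** Each term of $\omega$ is a purity of the kind that defines operator entanglement (Zanardi, 2001; Styliaris et al., 2021). The form of Theorem 3.3 follows the four-cycle criterion for quasirandom graphs (Chung et al., 1989). Bounding a tensor network by ordering its vertices is an idea of Mingo and Speicher (2012). For the flattenings of a four-index tensor, Bonzom et al. (2015) found leading diagrams with a tree structure similar to the one below.

## B Overlap Identities

Consider the linear operators on $\mathbb R^{m\times n}$ with the Hilbert–Schmidt inner product. Let $\Pi_L$ and $\Pi_R$ be the orthogonal projections onto the left multiplications $B\otimes I$ and the right multiplications $I\otimes B$. Let $\Pi_L^T$ and $\Pi_R^T$ be the corresponding projections for the represented layout.

**Lemma B.1.** *We have*
$$
qn\operatorname{Tr}\Pi_L^T\Pi_L=pm\operatorname{Tr}\Pi_R^T\Pi_R=\|T^{(1)}\|_{S_4}^4,\qquad
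qm\operatorname{Tr}\Pi_L^T\Pi_R=pn\operatorname{Tr}\Pi_R^T\Pi_L=\|T^{(2)}\|_{S_4}^4 .\tag{4}
$$
*Moreover $\omega(T)\ge cN^{-2}$ always, and $\mathbb E\,\omega\le CN^{-2}$ for a Haar representation or a uniform permutation.*

*Proof.* Use the orthonormal bases $q^{-1/2}e_{aa'}\otimes I$ and $n^{-1/2}e_{ii'}\otimes I$ of the two ranges. They give
$$
\operatorname{Tr}\Pi_L^T\Pi_L=\frac1{qn}\sum_{a,a',i,i'}\Big(\sum_{b,j}T_{ab,ij}T_{a'b,i'j}\Big)^2=\frac{\|T^{(1)}T^{(1)\top}\|_F^2}{qn}.
$$
The other three identities follow in the same way. Every range contains the identity, so each trace is at least one. This gives the lower bound.

Let $\Pi^O$ be either represented projection for a Haar representation. Its expectation commutes with conjugation by the orthogonal group of $\mathbb R^d$. It is therefore scalar on the multiples of the identity, on the traceless symmetric operators, and on the antisymmetric operators. Its trace is $O(N^2)$ and the last two spaces have dimension of order $N^4$, so the last two scalars are $O(N^{-2})$. Each trace in (4) then has expectation $O(1)$.

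For a uniform permutation, count rectangles. There are $O(N^4)$ with four distinct entries, $O(N^3)$ with two, and $d$ with one. They remain rectangles with probabilities $O(N^{-4})$, $O(N^{-1})$ and $1$, in either orientation. The expected count is $O(N^2)$. ∎

## C Mixed Diagrams

We use three kinds of multilinear forms, viewed as vertices with one typed leg per argument:

- a *native trace vertex* $N^{-(r-2)/2}\operatorname{tr}(X_1\cdots X_r)$, with $r\ge3$;
- a *native entrywise vertex* $\sum_{ij}(X_1)_{ij}\cdots(X_r)_{ij}$, with $r\ge4$ even, on a non-weight type;
- a *represented vertex* $N^{-(r-2)/2}\operatorname{tr}\big(T(X_1)T(X_2)^\top\cdots T(X_r)^\top\big)$, with $r\ge4$ even.

The legs at each vertex are cyclically ordered, arbitrarily so for entrywise vertices. A **diagram** $\Gamma$ is a connected multigraph, with loops allowed, obtained by pairing legs of equal type. Its value $\operatorname{val}\Gamma$ is the full contraction. We also allow a closed edge with no vertices, whose value is the dimension of its matrix space. A set of vertices is *mixed* if it contains both a native and a represented vertex. An edge is *mixed* if its ends form a mixed set.

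**Proposition C.1.** *For every diagram, $|\operatorname{val}\Gamma|\le CN^2$. Moreover, there is a number $v_\Gamma$, depending on the dimensions but not on the representations, with*
$$
|\operatorname{val}\Gamma-v_\Gamma|\le CN^2\sqrt\omega .
$$

We use two classical facts about 2- and 3-connected graphs.

- **Vertex ordering** (Lempel et al., 1967). If $st$ is an edge of a 2-connected graph, the vertices can be ordered from $s$ to $t$ so that every other vertex has an earlier and a later neighbor.
- **Non-separating cycles** (Tutte, 1963). Every edge $e$ of a 3-connected simple graph lies on two induced cycles that have no other common edge, and each of which leaves a connected graph when its vertices are deleted.

*Proof.* **Step 1: Parity.** For each mode $\alpha$, every vertex has an even number of legs whose type contains $\alpha$. The same is then true of every edge cut. Hence $\Gamma$ has no bridge, and the two edges of any 2-edge cut have the same type. Each side of such a cut is connected.

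**Step 2: Splitting into cubic vertices.** A vertex of degree $r\ge4$ can be split along any two consecutive legs into vertices $v'$ and $v''$, of degrees $3$ and $r-1$, joined by a new edge. For traces, this is the identity
$$
\operatorname{tr}(X_1\cdots X_r)=\sum_E\operatorname{tr}(X_1X_2E^\top)\operatorname{tr}(EX_3\cdots X_r),
$$
where $E$ runs over matrix units. The powers of $N$ match. Entrywise vertices split in the same way. Both pieces inherit the label native or represented.

We claim that the two legs can be chosen so that $v'$ and $v''$ are joined by three edge-disjoint paths. Group the legs of the vertex $v$ according to the component of $\Gamma-v$ that they enter, counting each loop as a separate group. Each group has at least two legs, because there is no bridge.

If there are several groups, choose consecutive legs from different groups. Each of these groups gives a path from $v'$ to $v''$, and the new edge is the third path.

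If there is one group, attach four consecutive legs $e_1,\dots,e_4$ as leaves to a spanning tree of $\Gamma-v$. Four leaves of a tree can be paired by two edge-disjoint paths: take a pairing of minimum total length. Split off $e_1,e_2$ if they are not paired with each other, and $e_2,e_3$ otherwise. Both paths then join $v'$ to $v''$, which proves the claim.

Repeating this gives a cubic graph with the same value, in which no cut of at most two edges separates pieces of one original vertex. It is bridgeless and cubic, so it has no loops and no cut vertex.

**Step 3: The basic bound.** A cubic vertex is either $N^{-1/2}\operatorname{tr}(XYZ)$, with some legs possibly composed with an isometry, or $\sum_{ij}X_{ij}Y_{ij}Z_{ij}$. Its Frobenius norm is at most $CN$. As a map from any one leg to the other two, it is a bounded multiple of an isometry. So it has operator norm at most $C$ in either direction.

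Contract the vertices one at a time in the order given by the vertex-ordering theorem. Each intermediate vertex has both incoming and outgoing legs, so it multiplies the Frobenius norm of the partial contraction by at most $C$. Cauchy–Schwarz at the last vertex gives
$$
|\operatorname{val}\Gamma|\le CN\,\|\mathcal A_s\|_F,\tag{5}
$$
where $\mathcal A_s$ is the tensor at the first vertex. This proves the first assertion. Note that (5) holds for an arbitrary tensor at $s$, provided the graph has no loops and no cut vertex. The case of two vertices is Cauchy–Schwarz alone.

**Step 4: Removing unmixed pieces.** We prove the second assertion by induction on the number of original vertices. If $\Gamma$ is not mixed, its value does not depend on $T$. Indeed, in a fully represented diagram, $T$ cancels along every edge.

Suppose the original diagram has a 2-edge cut with an unmixed side $U$. Contracting $U$ gives an operator on the matrix space of the cut edges. If $U$ is native, this operator commutes with all signed permutations of rows and of columns. If $U$ is represented, it commutes with all orthogonal maps of the represented rows and columns. In both cases it is a scalar $c_U$.

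Its trace is the value of an unmixed diagram. So $c_U$ does not depend on $T$, and $|c_U|\le C$ by Step 3. Replacing $U$ by a single edge divides out this scalar and leaves a smaller diagram, to which the induction applies.

It remains to treat a mixed diagram in which both sides of every 2-edge cut are mixed. We show that $|\operatorname{val}\Gamma|\le CN^2\sqrt\omega$. By Step 2 we may pass to the cubic graph, which has the same property.

**Step 5: A mixed non-separating cycle.** If there is no 2-edge cut, let $U$ be the whole vertex set and $U^+=\Gamma$. Otherwise, let $U$ be a side of a 2-edge cut with the fewest vertices, and form $U^+$ by joining the two cut edges into one edge $e^*$.

The graph $U^+$ is 3-edge-connected. Indeed, a cut of size at most two in $U^+$ has a side containing at most one end of $e^*$. That side has the same number of outgoing edges in $\Gamma$, which contradicts minimality or the absence of bridges.

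The set $U$ contains a native vertex and at least two pieces of a represented one. A 3-edge-connected cubic graph with more than two vertices is simple and 3-connected, so Tutte's theorem applies to $U^+$. Apply it to a mixed edge inside $U$. One of the two resulting cycles avoids $e^*$; call it $\mathcal Z$.

The cycle $\mathcal Z$ is induced in $\Gamma$. The edge $e^*$, if present, is not a chord, so it has an end outside $\mathcal Z$. Since $\Gamma-U$ is connected and is attached at the ends of $e^*$, the graph $\Gamma-\mathcal Z$ is connected. Shrinking $\mathcal Z$ to one vertex therefore produces a graph with no loops and no cut vertex. By (5),
$$
|\operatorname{val}\Gamma|\le CN\,\|\mathcal A_{\mathcal Z}\|_F,\tag{6}
$$
where $\mathcal A_{\mathcal Z}$ is the tensor obtained by contracting the edges of the cycle.

**Step 6: The norm of the cycle.** Let $v_1,\dots,v_k$ be the vertices of $\mathcal Z$. Fixing a basis element $z$ on the outward leg of $v_i$ gives a linear map $A_{i,z}$ between its two cycle legs. Put $\Phi_i(B)=\sum_zA_{i,z}BA_{i,z}^\top$. Then
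$$
\|\mathcal A_{\mathcal Z}\|_F^2=\sum_{z_1,\dots,z_k}\big(\operatorname{tr}A_{k,z_k}\cdots A_{1,z_1}\big)^2=\operatorname{Tr}(\Phi_k\cdots\Phi_1).
$$

At an entrywise vertex, $\Phi_i$ extracts the diagonal and has norm one. At a trace vertex, the two cycle legs share one matrix index, and $A_{i,z}=N^{-1/2}I\otimes z$ with $z$ a matrix unit. Hence
$$
\Phi_i(B)=N^{-1}\operatorname{Tr}_2(B)\otimes I,
$$
where $\operatorname{Tr}_2$ is the partial trace over the unshared index. This map has norm at most $C$. It is unchanged if composed, on either side, with the projection onto operators that act only on the shared index.

A mixed edge is an original edge of weight type, so its native end is a trace vertex. At such an edge we may therefore insert a product $J$ of one projection from $\{\Pi_L,\Pi_R\}$ and one from $\{\Pi_L^T,\Pi_R^T\}$. By (4), $\|J\|_F^2\le CN^2\omega$.

A cycle containing one mixed edge contains at least two. Inserting $J_1$ and $J_2$ at two of them gives
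$$
\operatorname{Tr}(\Phi_k\cdots\Phi_1)
\stackrel{(\circ)}{=}\operatorname{Tr}(B_1J_1B_2J_2)
\stackrel{(\star)}{\le}C\|J_1\|_F\|J_2\|_F\le CN^2\omega .
$$
Here $(\circ)$ collects the maps $\Phi_i$ along the two arcs into $B_1$ and $B_2$, and $(\star)$ uses their bounded operator norms and Cauchy–Schwarz. Together with (6), this completes the proof. ∎

## D Proof of Theorem 3.1

### D.1 Polynomial Programs

Expand an observable of a polynomial program into monomials. It becomes a linear combination, with boundedly many bounded coefficients, of products $\prod_{i=1}^kN^{-2}\mathcal T_i$. Each $\mathcal T_i$ is a tree of the vertices in Appendix C, with a Gaussian input at every leaf. Products of several trees arise only from the rescaling in operation 4.

By Wick's formula, the expectation of such a product is a sum over pairings of leaves. Each pairing contributes $N^{-2k}$ times the product of the values of its connected components. A pairing that links different trees has at most $k-1$ components, so it contributes $O(N^{-2})$ by Proposition C.1.

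Applying this to $F$ and to $F^2$ gives $\operatorname{Var}F(T)\le CN^{-2}$. The second part of Proposition C.1 gives $|\mathbb EF(T)-v|\le C\sqrt\omega$, with $v$ independent of $T$. Averaging the same bound over Haar representations and using Lemma B.1 gives $|\mathbb EF(O)-v|\le C/N$. Since $N^{-1}\le C\sqrt\omega$,
$$
\mathbb E|F(T)-\mathbb EF(O)|\le C\sqrt\omega .\tag{7}
$$

### D.2 General Programs

Write $\|X\|_{\rm rms}=N^{-1}(\mathbb E\|X\|_F^2)^{1/2}$, and let $\xi$ collect the Gaussian inputs.

**Lemma D.1.** *Every program variable $X$ has $\|X\|_{\rm rms}\le C$. For each $\epsilon>0$, there is a polynomial program on the same inputs, chosen independently of the representations, with corresponding variables $X'$ satisfying $\|X-X'\|_{\rm rms}\le\epsilon$ for all $N$ and all representations.*

*Proof.* **Step 1: Clipping.** Negate every input whose type contains a given mode. By induction, this negates the variables whose type contains that mode and leaves the others unchanged. So every variable has a symmetric distribution.

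Suppose $X$ is an $L$-Lipschitz function of $\xi$. It has mean zero, and Gaussian concentration makes $\langle X,B\rangle_F$ subgaussian with parameter $L\|B\|_F$ for every fixed $B$. Apply this to single entries, and to nets of rank-one matrices in either layout. For $S$ equal to any of
$$
|X_{ij}|,\qquad \|X\|_2/\sqrt N,\qquad \|T(X)\|_2/\sqrt N,\qquad \|X\|_F/N,
$$
we obtain
$$
\mathbb P(S>u)\le Ce^{-cu^2/L^2}.\tag{8}
$$

Each nonlinear operation has a natural size for its inputs. It is the largest entry for operation 3, the normalized Frobenius norm for a rescaling, and otherwise the normalized spectral norm in the layout being used. Let $[X]_R$ be the Frobenius projection onto the convex set of size at most $R$. This clipping is 1-Lipschitz and is itself an allowed operation. Integrating (8) gives
$$
\|X-[X]_R\|_{\rm rms}\le CLe^{-cR^2/L^2}.\tag{9}
$$

On inputs of size at most $R\ge1$, every operation is $CR^C$-Lipschitz in Frobenius norm. For singular-value maps, apply to the symmetric dilations the identity
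$$
\|\psi(A)-\psi(B)\|_F^2=\sum_{i,j}\big(\psi(a_i)-\psi(b_j)\big)^2\langle u_i,v_j\rangle^2,
$$
where $(a_i,u_i)$ and $(b_j,v_j)$ are the eigenpairs of $A$ and $B$. Rescalings are singular-value maps of $1\times d$ matrices.

**Step 2: Truncation.** For each integer $j\ge1$, define a truncated program with variables $X^{(j)}$, one operation at a time. If the variables before operation $\ell$ are $Cj^a$-Lipschitz in $\xi$, clip the inputs of operation $\ell$ at level $j^{a+1}$. Its output is then $Cj^{a'}$-Lipschitz for some fixed $a'$.

Let $\Delta_\ell(j)$ be the largest value of $\|X^{(j+1)}-X^{(j)}\|_{\rm rms}$ among the first $\ell$ variables. By (9),
$$
\Delta_\ell(j)\le Cj^C\big(\Delta_{\ell-1}(j)+e^{-cj^2}\big).
$$
Thus $\Delta_\ell(j)$ decays faster than any power of $j$. For fixed $N$ and $\xi$, we have $X^{(j)}=X$ for all large $j$. Fatou's lemma now gives $\|X-X^{(j)}\|_{\rm rms}\to0$, uniformly in $N$ and $T$. Since $\|X^{(1)}\|_{\rm rms}\le C$, it also gives $\|X\|_{\rm rms}\le C$.

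We need one variant. Suppose the variables before operation $\ell$ are already $C$-Lipschitz in $\xi$, while the scalar function of operation $\ell$ is only $Ce^{CR}$-Lipschitz on cubes of radius $R$. Leave the earlier operations unchanged, and clip the inputs of operation $\ell$ at level $1+\log j$. Its Lipschitz constant is again polynomial in $j$. The error (9) is $O(e^{-c\log^2j})$, which still decays faster than any power. So the same conclusion holds, uniformly over all functions obeying this bound.

**Step 3: Continuity in one function.** In the setting of this variant, let odd functions $\varphi_i$ converge to $\varphi$ locally uniformly, with a common Lipschitz bound $Ce^{CR}$. Then the programs that use $\varphi_i$ in operation $\ell$ converge to the program that uses $\varphi$, in $\|\cdot\|_{\rm rms}$ and uniformly in $N$ and $T$.

To see this, choose $j$ so that truncation changes all these programs by little. At this fixed level, the outputs of operation $\ell$ differ by at most $C\sup|\varphi_i-\varphi|$, with the supremum over a fixed cube. All later truncated operations are Lipschitz, so the claim follows.

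**Step 4: Replacement.** By Step 2, we may start from a truncated program. All its variables are Lipschitz in $\xi$. After merging each non-product operation with its clipping, every non-polynomial operation has a globally Lipschitz odd scalar function. We replace these functions one at a time, *from the last to the first*. The variables before the current operation are then unchanged, so Step 3 applies.

An odd Lipschitz function is a locally uniform limit of odd trigonometric polynomials with a common Lipschitz constant. To construct them, compose each coordinate with a triangle wave of large period and convolve with a Fejér kernel. An odd trigonometric polynomial is in turn the locally uniform limit of its Taylor polynomials at zero. These are odd and have a common Lipschitz bound $Ce^{CR}$.

Two applications of Step 3 thus replace the function by a polynomial, with arbitrarily small error. There are finitely many functions to replace, which proves the lemma. ∎

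Lemma D.1, Cauchy–Schwarz and (7) give
$$
\mathbb E|F(T)-\mathbb EF(O)|\le C\epsilon+C_\epsilon\sqrt\omega\qquad\text{for all }\epsilon\in(0,1).
$$
Taking the infimum over $\epsilon$ defines $\rho$ and proves Theorem 3.1. ∎

## E Proof of Proposition 3.2

We reveal $O$ only where it is used. By invariance of Haar measure, after adaptive evaluations of $O$ and $O^{-1}$ have determined $O$ on a subspace $L$, its restriction from $L^\perp$ to $(OL)^\perp$ is still Haar distributed.

Let $L_t=\operatorname{span}\{\widehat G_1,\dots,\widehat G_t,D_1,\dots,D_{t-1}\}$. Condition on $\xi$, on these vectors, on $Z_1,\dots,Z_{t-1}$, and on $O|_{L_t}$. The matrix $\Psi_t(O\widehat G_1,\dots,O\widehat G_t)$ is then known. So the component of $D_t$ in $L_t$ is known, and its component in $L_t^\perp$ has known length and a uniform direction $\theta_t$. If that length is zero, sample $\theta_t$ afresh.

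Put $Z_t=r_t\theta_t+Z_t'$. Here $r_t$ is an independent chi variable with $\dim L_t^\perp$ degrees of freedom, and $Z_t'$ is an independent standard Gaussian in $L_t$. Conditionally, $Z_t$ is a standard Gaussian in the whole space, so it is independent of everything conditioned on. Moreover $D_t\in L_t+\mathbb RZ_t$. Induction on $t$ finishes the proof. ∎

## F Proof of Theorem 3.3

Put $\Sigma=AA^\top/n$. Given $A$, the matrix $G$ is centered Gaussian with covariance $\mathcal C=I_m\otimes\Sigma^2$. In Wick's formula for $\|T(G)\|_{S_4}^4$, two pairings give the squared norms of the represented partial traces of $\mathcal C$. The third is at most $\|\mathcal C\|_F^2$ in absolute value, and $\mathbb E\|\mathcal C\|_F^2=O(n^2)$. Thus
$$
\mathbb E\|T(G)\|_{S_4}^4=q\,\mathbb E\|\Pi_L^T\mathcal C\|_F^2+p\,\mathbb E\|\Pi_R^T\mathcal C\|_F^2+O(n^2).\tag{10}
$$

Write $\Sigma^2=\tau I+S$ with $S$ traceless. The second and fourth Marchenko–Pastur moments are $2$ and $14$, so $\mathbb E\|S\|_F^2=(10+o(1))n$. By rotation invariance, $I_m\otimes S$ is isotropic in the space of traceless symmetric right multiplications. Its variance in each direction is $s_n=(20+o(1))m/n$.

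Let $\Theta$ be transposition of operators. The projection onto that space is $\frac12\Pi_R(1+\Theta)$ minus the projection onto the multiples of the identity. For $\Pi\in\{\Pi_L^T,\Pi_R^T\}$ we get
$$
\mathbb E\|\Pi\mathcal C\|_F^2=d\,\mathbb E\tau^2+s_n\Big(\tfrac12\operatorname{Tr}\Pi\Pi_R+\tfrac12\operatorname{Tr}\Pi\Pi_R\Theta-1\Big).\tag{11}
$$

We bound the trace containing $\Theta$. As a normalized partial trace, $\Pi$ has the form $\Pi(B)=\sum_zA_zBA_z^\top$ with $\sum_zA_zA_z^\top=I_d$. Using the orthonormal basis $B_{jj'}=m^{-1/2}I_m\otimes e_{jj'}$ of the range of $\Pi_R$,
$$
|\operatorname{Tr}\Pi\Pi_R\Theta|
=\Big|\sum_{z,j,j'}\operatorname{tr}\big(B_{jj'}A_zB_{jj'}A_z^\top\big)\Big|
\stackrel{(\circ)}{\le}\frac1m\sum_z\|A_z\|_F^2=n .
$$
Here $(\circ)$ holds because $m\sum_{jj'}B_{jj'}A_zB_{jj'}$ is the partial transpose of $A_z$, which has the same Frobenius norm as $A_z$.

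By (4), $q\operatorname{Tr}\Pi_L^T\Pi_R+p\operatorname{Tr}\Pi_R^T\Pi_R=d^2\omega(T)/m$. Substituting (11) into (10) gives
$$
\mathbb EF_4(T)=\frac{d(p+q)}{n^3}\,\mathbb E\tau^2+\frac{s_nm}{2n}\,\omega(T)+O(n^{-1}).
$$
Subtracting the Haar average and using Lemma B.1 proves (2). Theorem 3.1 gives (a)⇒(b), the implication (b)⇒(c) is immediate, and (2) gives (c)⇒(a). ∎

## G Proofs of Theorem 3.4 and Corollary 3.5

*Proof of Theorem 3.4.* Take $N=n$. The first two steps approximate the run by a program, uniformly over all representations.

**Step 1: Smoothing the polar map.** Let $Y=Y_0+s\Xi\in\mathbb R^{p\times q}$, with $Y_0$ fixed, $s>0$ and $\Xi$ standard Gaussian. We claim that its singular values satisfy
$$
\mathbb E\,\#\{i:s_i(Y)\le\varepsilon\sqrt n\}\le\varepsilon n+2+\varepsilon p/s^2 .\tag{12}
$$
Let $k=\lceil\varepsilon n\rceil+1$. The claim is trivial if $k\ge p$. Otherwise delete $k$ rows to get $Y'$. By interlacing, the count for $Y$ exceeds that for $Y'$ by at most $k$.

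The negative second moment identity (Tao and Vu, 2010) states that $\sum_is_i(Y')^{-2}=\sum_i\operatorname{dist}_i^{-2}$, where $\operatorname{dist}_i$ is the distance from row $i$ to the span of the other rows. That span has codimension at least $k+1$. So $\operatorname{dist}_i^2$ stochastically dominates $s^2\chi^2_{k+1}$, and $\mathbb E\operatorname{dist}_i^{-2}\le1/(s^2(k-1))$. The expected count for $Y'$ is therefore at most $\varepsilon^2np/(s^2(k-1))$, which proves (12).

Given the past, $T(M_t)$ has this form with $s=(1-\mu_t)\sigma$. Let $\psi_\varepsilon(x)=\max(-1,\min(x/\varepsilon,1))$. Define a smoothed run by using $\psi_{\varepsilon_t}(T(\cdot)/\sqrt n)$ in place of $\operatorname{Orth}(T(\cdot))$ at step $t$.

Let $e_t$ be the largest rms distance between the exact and smoothed iterates up to time $t$. The smoothed direction is $C/\varepsilon_t$-Lipschitz, and (12) bounds its error at the exact momentum. Hence
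$$
e_{t+1}\le C(1+\varepsilon_t^{-1})\,e_t+C\sqrt{\varepsilon_t+1/n},\qquad e_1=0 .
$$
Choosing $\varepsilon_K,\varepsilon_{K-1},\dots,\varepsilon_1$ in that order makes $\limsup_ne_{K+1}$ as small as we wish.

**Step 2: Generating the covariance.** Let $A$ be an $n\times n$ standard Gaussian matrix with a new column mode. Take $V$ to be its matrix of left singular vectors, with random signs, ordered like the entries of $\Lambda$. For an odd Lipschitz function $\chi$, put $B=\sqrt n\,\chi(A/\sqrt n)$ and $\Sigma'=BB^\top/n$.

The singular values of $A/\sqrt n$ converge to the quarter-circle law, which has no atoms. So we can choose $\chi^2$ to approximate in $L^2$ the monotone map carrying this law to $\nu$, with $\chi^2\le\sup_n\|\Lambda\|_2$. This makes $\limsup_nn^{-1}\mathbb E\|\Sigma-\Sigma'\|_F^2$ arbitrarily small.

Given $A$, the error $E_t=W_t-W_\star$ of the smoothed run is an odd $C$-Lipschitz function of $(W_\star,\Xi_1,\dots,\Xi_K)$. By (8), $\mathbb E[\|E_t\|_2^2\mid A]\le Cn$. Thus
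$$
\|E_t(\Sigma-\Sigma')\|_{\rm rms}^2\le Cn^{-1}\mathbb E\|\Sigma-\Sigma'\|_F^2 .
$$
The smoothed iteration is Lipschitz with constants independent of $\chi$. So replacing $\Sigma$ by $\Sigma'$ changes its iterates and its expected loss by arbitrarily little.

The resulting run is a program, and its loss is a bounded multiple of an observable. Steps 1 and 2 apply equally to $T$ and to $O$. Theorem 3.1 therefore shows that the expected final losses of the exact runs under $T$ and under $O$ differ by $o(1)$.

**Step 3: The Haar run.** By Proposition 3.2 and induction on $t$,
$$
W_{K+1}-W_\star=-W_\star P(\Sigma)+\sum_{s=1}^K\big(\Xi_sQ_s(\Sigma)+Z_sR_s(\Sigma)\big).
$$
Here $P,Q_s,R_s$ are random polynomials of degree at most $K$, and $P(0)=1$.

The matrices $W_\star,\Xi_s,Z_s$ are independent standard Gaussians, independent of $\Sigma$. Consider the Gram matrix of their products with $I,\Sigma,\dots,\Sigma^K$ in the form $d^{-1}\operatorname{tr}(X\Sigma Y^\top)$. By Chebyshev's inequality, it converges in probability to a block-diagonal matrix with blocks $\big(\int\lambda^{k+l+1}d\nu\big)_{0\le k,l\le K}$.

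This limit is positive definite because $\nu$ has infinite support. So, for any $\delta>0$, the Gram matrix dominates $1-\delta$ times its limit with probability tending to one. On that event, whatever the coefficients are,
$$
f(W_{K+1})\ge\frac{1-\delta}2\int\lambda P^2\,d\nu\ge(1-\delta)\,\mathcal E_K(\nu).
$$
Since $f\ge0$, the lower bound follows.

**Step 4: The vector endpoint.** The minimizing polynomial $P$ is orthogonal to all polynomials of degree below $K$ in $L^2(\lambda^2d\nu)$. It therefore has $K$ positive roots $r_1,\dots,r_K$. Put $P_t(\lambda)=\prod_{s<t}(1-\lambda/r_s)$ and
$$
\eta_t=r_t^{-1}\Big(\int\lambda^2P_t^2\,d\nu\Big)^{1/2}>0 .
$$
The vector update is $-\eta_t\sqrt d\,\widehat G_t/\|\widehat G_t\|_F$. By induction and the law of large numbers, it is a gradient step whose step size tends to $1/r_t$. The loss tends to $\mathcal E_K(\nu)$ in probability. It also does so in expectation, because $\|W_t\|_F\le C\sqrt d$. ∎

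*Proof of Corollary 3.5.* Rescaling $\lambda$ gives
$$
2\mathcal E_K(\nu_\kappa)\log\kappa=\min_P\int_{1/\kappa}^1P(x)^2\,\frac{dx}x .
$$
The claimed bound is negative if $\kappa<8K^2$, so assume $\kappa\ge8K^2$. Write the minimizer as $P=1+xQ$, and let $B=\max_{[0,1]}|Q|$. The minimum is at most $\log\kappa$, so the triangle inequality gives $\int_{1/\kappa}^1xQ^2\,dx\le4\log\kappa$.

Markov's polynomial inequality gives $|Q'|\le2K^2B$ on $[0,1]$. Hence $|Q|\ge B/2$ on a subinterval of length $1/(4K^2)$. Its upper half lies in $[1/(8K^2),1]$, so $\int_{1/\kappa}^1xQ^2\,dx\ge B^2/(256K^4)$. It follows that $B\le\bar B:=32K^2\sqrt{\log\kappa}$.

Now $P(x)^2\ge1-2\bar Bx$. Integrating up to $x_0=1/(2\bar B)$ shows that the minimum is at least $\log(\kappa x_0)-1$, a bound that is trivial if $x_0<1/\kappa$. This is the first claim. The second follows by rearranging and using $\sqrt{64e}<14$. ∎

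## H Proofs of Proposition 3.6 and Theorem 3.7

*Proof of Proposition 3.6.* Number rows and columns from zero. The entry with flat index $k=in+j=aq+b$ has *shift* $\delta=aq-in=j-b$. Let
$$
I_\delta=\{(a,i):aq-in=\delta\},\qquad J_\delta=\{(b,j):j-b=\delta\}.
$$
The entries of shift $\delta$ correspond exactly to $I_\delta\times J_\delta$. Thus $T^{(1)}$ is a direct sum of all-ones blocks, and
$$
d^{-2}\|T^{(1)}\|_{S_4}^4=\sum_\delta\pi_\delta^2,
$$
where $\pi_\delta$ is the fraction of entries with shift $\delta$.

Write $g=\gcd(n,q)$, $n=ug$, $q=vg$ and $r=\lfloor k/g\rfloor$. Then $\delta/g=(r\bmod u)-(r\bmod v)$. Since $uvg$ divides $d$, the Chinese remainder theorem makes these two residues independent and uniform when $k$ is uniform. So there are $u+v-1=H$ shifts, each with $\pi_\delta\le1/\max(u,v)\le2/H$. This gives $1/H\le\sum_\delta\pi_\delta^2\le2/H$.

The matrix $T^{(2)}$ is a zero–one matrix with $d$ ones. It has at most $\lceil q/n\rceil$ ones in each row and at most $\lceil n/q\rceil$ in each column. Hence
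$$
\|T^{(2)}\|_{S_4}^4\le d\,\|T^{(2)}\|_2^2\le d\,\lceil q/n\rceil\lceil n/q\rceil,
$$
which completes the bounds on $\omega$.

The $H$ shifts partition $T(X)$ into submatrices with index sets $A_\delta\times B_\delta$, and each of these is also a submatrix of $X$. For unit vectors $x$ and $y$,
$$
x^\top T(X)y\le\|X\|_2\sum_\delta\|x_{A_\delta}\|\,\|y_{B_\delta}\|
\stackrel{(\circ)}{\le}\sqrt H\,\|X\|_2 .
$$
Here $(\circ)$ is Cauchy–Schwarz together with $\sum_\delta\|x_{A_\delta}\|^2\|y_{B_\delta}\|^2=1$. The inverse map is a row-major reshape of the same height, which gives the other inequality. ∎

*Proof of Theorem 3.7.* Let $\mathcal B=\{W:\|T(W)\|_2\le3\sqrt q\}$. Since $T(W_\star)$ is standard Gaussian, $W_\star\in\mathcal B$ with probability at least $1-e^{-q/2}$. The iterates have $\|W_t\|_F\le3\sqrt d$, so the complementary event contributes $o(1)$ to the expected loss. Condition on $\Sigma$ and on a teacher $W_\star\in\mathcal B$.

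The point $S_t=-3\sqrt q\,D_T(\widehat G_t)$ minimizes $\langle\widehat G_t,\cdot\rangle_F$ over $\mathcal B$. The iteration is $W_{t+1}=W_t+w_t(S_t-W_t)$, so it stays in $\mathcal B$. With $G_t=(W_t-W_\star)\Sigma$,
$$
\langle G_t,S_t-W_t\rangle_F
\stackrel{(\circ)}{\le}-2d\,f(W_t)+6\sigma\sqrt d\,\|\Xi_t\|_F,
$$
$$
\operatorname{tr}\big((S_t-W_t)\Sigma(S_t-W_t)^\top\big)
\le n\|S_t-W_t\|_2^2\stackrel{(\star)}{\le}36\,nHq .
$$
Here $(\circ)$ uses $\langle\widehat G_t,S_t-W_\star\rangle_F\le0$ and $\|S_t-W_\star\|_F\le6\sqrt d$, and $(\star)$ uses Proposition 3.6.

Put $h_t=\mathbb Ef(W_t)-6\sigma$. Expanding the quadratic $f$ and using $f\ge0$ gives
$$
h_{t+1}\le(1-w_t)h_t+18\,w_t^2Hq/m .
$$
Multiplying by $t(t+1)$ gives $t(t+1)h_{t+1}\le(t-1)t\,h_t+72Hq/m$. Summing over $t\le K$ proves (3).

If the heights are bounded, (3) gives (b) for small $\sigma$ and large $K$. If they are unbounded, pass to a subsequence with $H\to\infty$, which is scrambling by Proposition 3.6. For any $K$ and $\sigma>0$, Corollary 3.5 supplies $\kappa$ with $\mathcal E_K(\nu_\kappa)>1/4$. Theorem 3.4 then shows that every fixed schedule fails on this spectrum, so (b) is false. ∎
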